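# Littlestone dimension and random counterexamples from an approximately known distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what remains of the bounds of Chase, Freitag and Reyzin (2023) for learning from random counterexamples when the learner knows the counterexample distribution only to within a factor $\Lambda$. First, for worst-case targets in finite classes of Littlestone dimension $d$, the optimal bound on the expected number of counterexamples is $(\Lambda+1)d$. In particular, their bound $2d$ is sharp. Second, our main result shows that for random targets the dimension moves into the exponent. For $d\ge2$ the optimal bound is $\Lambda^{1-1/d}$, up to a factor polynomial in $d$. Third, when the distribution is entirely unknown, the optimal bound for a uniform target among $N$ concepts is $\Theta(\sqrt N)$, and $2^{\Omega(\sqrt{\log N})}$ queries can be necessary already in dimension two.

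## 1 Introduction

In learning by equivalence queries, a learner tries to identify a target $A$ in a class $\mathcal C$ by proposing members $B$ of $\mathcal C$. A teacher accepts if $B=A$, and otherwise returns a point on which the two differ. Angluin and Dohrn (2017) let the teacher draw this counterexample from a distribution $\mu$, conditioned on the symmetric difference. They showed that $\log_2|\mathcal C|$ counterexamples then suffice in expectation. Bhatia (2021) gave simpler algorithms, including posterior sampling for a target drawn from a known prior $\tau$.

Chase, Freitag and Reyzin (2023) replaced the size of the class by its Littlestone dimension $d$. For finite classes they obtained the bound $2d$. For countable classes they showed that no bound need hold uniformly over targets, but that $\tilde O(d)$ queries suffice for a target drawn from $\tau$. Braverman et al. (2026) extended the $O(d)$ bound for finite classes to every teacher that treats the query and the target symmetrically.

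In all of these results the learning rule is built from an exact description of the teacher. We ask how far this assumption can be weakened. Suppose the learner has only an estimate $\nu$, with $\nu\le\mu\le\Lambda\nu$. There are two reasons to hope that a random target makes the error harmless:

- The natural hard instances for an inaccurate estimate tailor $\mu$ to the target. This is impossible when the target is drawn after $\mu$ is fixed.
- A query drawn from $\tau$ is exchangeable with the target. Whatever $\mu$ is, it succeeds or lowers the Littlestone dimension with probability at least $1/2$.

We show that this hope is justified only in part. The saving from a random target is a factor of $\Lambda^{1/d}$, up to a polynomial in $d$.

In Section 2 we treat worst-case targets, where the sharp bound is $(\Lambda+1)d$ counterexamples. The algorithm there is a known one, run with $\nu$ in place of $\mu$.

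In Section 3 we prove that for random targets and $d\ge 2$ the optimal bound lies between
$$\frac{\Lambda^{1-1/d}}{20d}\qquad\text{and}\qquad O(d^4\log d)\,\Lambda^{1-1/d}.$$
For $d=1$ it is $\Theta(\log 2\Lambda)$. Informally, a counterexample correlates the target with $\mu$, so exchangeability is lost after the first step. The teacher can bias each of the first $d-1$ useful counterexamples by a factor $M$, which makes the last one cost $M^{d-1}$ queries. The learner can undo a bias larger than $M$ by repeating a query about $\Lambda/M$ times. These costs balance at $M=\Lambda^{1/d}$.

In Section 4 we drop the estimate altogether and give bounds in terms of $|\mathcal C|$. They show that neither the $\tilde O(d)$ bound nor Bhatia's $O(\log|\mathcal C|)$ bound for random targets holds without knowledge of $\mu$. Throughout, we count queries and place no limit on computation.

## 2 Random counterexamples and worst-case targets

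Let $X$ be a countable set and $\mathcal C$ a countable class of subsets of $X$, identified with their indicator functions. Write $\Delta(f,g)=\{x: f(x)\ne g(x)\}$. Let $\nu$ be a finite measure on $X$ that is positive on every point, and let $\Lambda\ge1$. A measure $\mu$ is *admissible* if $\nu(x)\le\mu(x)\le\Lambda\nu(x)$ for all $x$.

The teacher answers each query $B\in\mathcal C\setminus\{A\}$ with a fresh sample from $\mu(\cdot\mid\Delta(A,B))$, so measures need not be normalized. The learner may be randomized. It knows $\mathcal C$, $\nu$ and $\Lambda$, but not $\mu$. We let $T$ be the number of queries, including the accepted one.

The next definition is the prediction rule of Littlestone (1988). We set $\operatorname{Ldim}(\emptyset)=-1$.

**Definition 2.1.** For a nonempty class $\mathcal V$ of finite Littlestone dimension, let $f_{\mathcal V}(x)=1$ if $\{A\in\mathcal V:A(x)=1\}$ has the same dimension as $\mathcal V$, and let $f_{\mathcal V}(x)=0$ otherwise. Put
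$$\mathcal V^x=\{A\in\mathcal V: A(x)\neq f_{\mathcal V}(x)\}.$$

At most one label at $x$ preserves the dimension, so $\operatorname{Ldim}(\mathcal V^x)<\operatorname{Ldim}(\mathcal V)$. If $\mathcal V=\{A\}$, then $f_{\mathcal V}=A$.

**Definition 2.2.** A counterexample $x$ to $B$ is a *hit* for a function $f$ if $B(x)=f(x)$. Equivalently, $x$ lies in $U=\Delta(A,B)\cap\Delta(A,f)$.

Since $\Delta(A,B)$ is the symmetric difference of $\Delta(A,f)$ and $\Delta(B,f)$, cancelling their common part gives:

**Lemma 2.3.** *If $\sigma$ is a finite measure with $\sigma(\Delta(B,f))\le\sigma(\Delta(A,f))$, then $\sigma(U)\ge\sigma(\Delta(A,B)\setminus U)$.*

This observation, and the choice of query below, are due to Bhatia (2021) for the majority vote and to Braverman et al. (2026) for $f_{\mathcal V}$.

**Theorem 2.4.** *For every finite class of Littlestone dimension at most $d$, some learner has $\mathbb ET\le(\Lambda+1)d+1$ for every target and every admissible $\mu$. No smaller bound holds for all such classes and all $\nu$.*

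*Proof.* Start with $\mathcal V=\mathcal C$. Query a concept $B\in\mathcal V$ minimizing $\nu(\Delta(B,f_{\mathcal V}))$, and after a hit $x$ for $f_{\mathcal V}$ replace $\mathcal V$ by $\mathcal V^x$. The target stays in $\mathcal V$, so there are at most $d$ hits. By Lemma 2.3,
$$\mu(U)\ge\nu(U)\ge\nu(\Delta(A,B)\setminus U)\ge\mu(\Delta(A,B)\setminus U)/\Lambda .$$
Each counterexample is therefore a hit with probability at least $1/(\Lambda+1)$, which proves the upper bound.

For the lower bound, take all $d$-subsets of $[n]$ and let $\nu$ be counting measure. Draw $A$ uniformly, and let $\mu$ be $1$ on $A$ and $\Lambda$ elsewhere. Since $|A\setminus B|=|B\setminus A|$, each counterexample lies in $A$ with probability exactly $1/(\Lambda+1)$.

Call a query *lucky* if it contains a point of $A$ that has not yet been returned. Fix $m$. A transcript of fewer than $m$ unlucky queries has the same likelihood under all targets compatible with it. The unreturned part of $A$ is thus uniformly distributed among the points that have appeared in no query or answer. So the next query is lucky with probability at most $d^2/(n-m(d+1))$.

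Without a lucky query, the learner must receive all $d$ points of $A$ before it succeeds. Hence $\Pr(T\le m)\le\Pr(S+1\le m)+o(1)$ as $n\to\infty$, where $S$ is the waiting time for $d$ successes of probability $1/(\Lambda+1)$. It follows that $\mathbb ET\ge(\Lambda+1)d+1-o(1)$. ∎

When $\Lambda=1$, the measure in this example does not depend on $A$. The bound of $2d$ counterexamples is therefore sharp even for a uniform target and a uniform $\mu$.

## 3 Approximately known distributions and random targets

From now on $\mu$ is fixed first, and the target is then drawn from a prior $\tau$ known to the learner. Define
$$Q(d,\Lambda)=\sup_{\mathcal C,\nu,\tau}\ \inf_{\text{learners}}\ \sup_{\mu\text{ admissible}}\ \mathbb ET,$$
where $\mathcal C$ ranges over countable classes of Littlestone dimension at most $d$.

We begin with the examples. We will use the fact that if $\Pr(T\le m)\le m/R$ for all integers $m\ge0$, then $\mathbb ET\ge R/2$.

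**Theorem 3.1.** *We have $Q(d,\Lambda)\ge\Lambda^{1-1/d}/(20d)$ for $d\ge2$, and $Q(1,\Lambda)\ge(\ln\Lambda)/12$. Both bounds are witnessed by finite classes with $\nu$ and $\tau$ uniform.*

*Proof.* Let $d\ge2$ and $K=\lceil d\Lambda^{1/d}\rceil$. Let $\mathcal J$ be the set of $(d-1)$-subsets of $[K]$, and put
$$n=|\mathcal J|\ge\bigl(K/(d-1)\bigr)^{d-1}\ge\Lambda^{1-1/d}.$$
For $v\in[n]^{\mathcal J}$ and $j\in[K]$, define a point and a concept by
$$p_j(v)=\bigl(j,\ (v_I)_{I\in\mathcal J,\ j\notin I}\bigr),\qquad A_v=\{p_1(v),\dots,p_K(v)\}.$$
If $u_I\ne v_I$, then $p_j(u)=p_j(v)$ is possible only for $j\in I$. So two distinct concepts share at most $d-1$ points. The all-ones branch of a shattered tree of depth $d+1$ would give two concepts sharing $d$ points, so the class has Littlestone dimension at most $d$.

Let $\nu$ be counting measure, and choose $z\in[n]^{\mathcal J}$ uniformly. Call $p_j(u)$ *heavy* if $u_I\ne z_I$ for all $I$ not containing $j$. Let $\mu$ be $\Lambda$ on heavy points and $1$ on the rest. Write $H(u)$ for the set of heavy points of $A_u$.

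The target index $v$ is uniform and independent of $z$. With probability $(1-1/n)^{n-1}\ge1/e$, the two agree in exactly one coordinate $J$. Condition on this event, on $J$, and on all other coordinates of $v$ and $z$. The common value $a=v_J=z_J$ remains uniform in $[n]$. The set
$$H(v)=\{p_j(v):j\in J\}$$
does not depend on $a$. For a fixed $u$, neither does
$$H'(u)=\{p_j(u): u_I\ne z_I\text{ for all }I\ne J\text{ with }j\notin I\},$$
and $H'(u)=H(u)$ whenever $u_J\ne a$.

We claim that $H'(u)\ne H(v)$ for every $u$. Each $I\ne J$ omits some $j\in J$, so $H(v)\subseteq A_u$ forces $u$ to agree with $v$ outside the coordinate $J$. In that case $H'(u)=A_u$, which has $K>d-1$ points.

Consider a simulated teacher who answers $A_u$ with a uniform point of $H'(u)\triangle H(v)$. The simulated run is independent of $a$. Hence one of its first $m$ queries has $u_J=a$ with probability at most $m/n$. When $u_J\ne a$, the real answer is heavy with probability at least $1-2K/\Lambda$, and conditioned on being heavy it has the simulated distribution. The real learner cannot succeed without a query having $u_J=a$. Coupling the two runs gives, under our conditioning,
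$$\Pr(T\le m)\le\frac mn+\frac{2Km}{\Lambda}\le\frac{(2d+3)m}{\Lambda^{1-1/d}}.$$
Removing the conditioning, $\mathbb ET\ge\Lambda^{1-1/d}/(2e(2d+3))\ge\Lambda^{1-1/d}/(20d)$. This holds on average over $z$, and hence for some $z$.

For $d=1$, take the singletons on $n=\lfloor\sqrt\Lambda\rfloor$ points, with $\nu$ counting measure. Let $\mu(i)=Y_i^2$, where the $Y_i$ are independent and uniform in $[n]$. Fix the learner's coins, and consider the first $m$ queries it makes if every answer is the queried point. Condition on the target having weight $y^2$. It is among these queries with probability at most $m/n$. Otherwise, each of them returns the target's point with probability at most
$$\frac1n\sum_{k=1}^n \frac{y^2}{y^2+k^2}\le\frac{\pi y}{2n}.$$
So $\Pr(T\le m\mid y)\le3my/n$, and $\mathbb ET\ge\frac1n\sum_{y=1}^n \frac n{6y}\ge(\ln\Lambda)/12$. ∎

The rest of this section shows that these examples are extremal.

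**Theorem 3.2.** *We have $Q(d,\Lambda)=O(d^4\log d)\,\Lambda^{1-1/d}$ for $d\ge2$, and $Q(1,\Lambda)=O(\log2\Lambda)$. The implied constants are absolute.*

Fix $\mathcal C$, $\nu$ and $\tau$, and discard the concepts of prior probability zero. Put
$$\epsilon=\frac1{100d},\qquad L=1+\log_2\Lambda .$$
The algorithm has a parameter $q\in[1,\Lambda]$, and we write $\eta=\epsilon q/(14\Lambda)$.

### 3.1 Correcting the teacher's bias

We use the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It gives an integer $t=O((d/\epsilon)\log(1/\epsilon))=O(d^2\log2d)$ with the following property. For every countable family of VC dimension at most $d$ and every probability measure, with probability at least $1-\epsilon$, a sample of $t$ independent points meets every member of measure greater than $\epsilon$. We may assume $t\ge4\ln(1/\epsilon)$.

**Fact 3.3.** *Let $\lambda$ be a measure of total mass at most $1$, and let $\sigma$ be a distribution with $\sigma\ge p\lambda$, where $0<p\le1$. Draw at least $2t/p$ independent points from $\sigma$. With probability at least $1-2\epsilon$, every $G\in\mathcal C$ that agrees with $A$ on these points has $\lambda(\Delta(G,A))\le\epsilon$.*

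*Proof.* Put the missing mass of $\lambda$ on a dummy point. We can couple so that each draw from $\sigma$ is accompanied, with probability $p$, by a draw from $\lambda$ that is either the same point or the dummy. By the Chernoff bound there are at least $t$ such draws, except with probability $e^{-t/4}\le\epsilon$. Apply the $\epsilon$-net theorem to $\{\Delta(G,A):G\in\mathcal C\}$, whose VC dimension is at most $\operatorname{Ldim}(\mathcal C)$. ∎

The next lemma turns repeated counterexamples into a point of $\Delta(A,f)$ that is unlikely to fall in any fixed set of small $\nu$-measure. This holds even if $\mu$ is concentrated on that set.

**Lemma 3.4.** *There is a procedure which, given a function $f$ and a concept $B$, queries $B$ at most $\lceil8tq\rceil$ times and outputs a point $x$ with the following guarantee. Let $D=\Delta(A,f)$. Suppose that $B\neq A$, that a counterexample to $B$ is a hit for $f$ with probability at least $1/4$, and that $\nu(\Delta(B,f))\le2\nu(D)$. Then for every fixed $W\subseteq D$ with $\nu(W)\le\eta\,\nu(D)$,*
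$$\Pr(x\in D\setminus W)\ge1-13\epsilon .$$

*Proof.* Make the $\lceil 8tq\rceil$ queries, and let $\mathcal G$ be the set of concepts consistent with the answers. Choose $G\in\mathcal G$ with $\nu(\Delta(G,B))$ within a factor $1+\epsilon$ of its infimum, which is positive. (Choosing a smallest consistent set is familiar from learning with positive and unlabeled examples; see Liu et al., 2002.) Let $w=\nu(\Delta(G,f))$.

Call a distribution $\lambda$ on $X$ *certified* if $\lambda(\Delta(A',f))\ge1-\epsilon$ for every $A'\in\mathcal G$. Put $\|\lambda\|=\sup_x\lambda(x)/\nu(x)$. If a certified distribution of finite norm exists, let $\lambda_1$ be one whose norm is within a factor $2$ of the infimum. The procedure draws $x$ from $\lambda_1$ if it exists and
$$w\,\|\lambda_1\|\le12\Lambda/q. \tag{3.1}$$
Otherwise it draws $x$ from $\lambda_2=\nu(\cdot\mid\Delta(G,f))$, or arbitrarily if $w=0$.

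It suffices to show that, with probability at least $1-2\epsilon$, the distribution $\lambda$ that is used satisfies
$$\lambda(D)\ge1-10\epsilon\qquad\text{and}\qquad\|\lambda\|\le\frac{14\Lambda}{q\,\nu(D)}, \tag{3.2}$$
since the second inequality gives $\lambda(W)\le\epsilon$.

Let $E=\Delta(A,B)$ and $U=D\cap E$. The hypotheses, together with $A\in\mathcal G$, give
$$\mu(E)\le4\mu(U),\qquad\nu(E)\le3\nu(D),\qquad w\le(1+\epsilon)\nu(E)+2\nu(D)\le6\nu(D).$$
Also, every certified distribution gives $D$ mass at least $1-\epsilon$.

*Case 1: $\mu(U)\ge q\,\nu(D)$.* Apply Fact 3.3 to $\mu(\cdot\mid U)$ with $p=1/4$. With probability at least $1-2\epsilon$, every member of $\mathcal G$ agrees with $A$ on all but an $\epsilon$-fraction of the $\mu$-mass of $U$. Then $\mu(\cdot\mid U)$ is certified, and its norm is at most $\Lambda/\mu(U)$. Thus $\|\lambda_1\|\le2\Lambda/(q\nu(D))$. So (3.1) holds, and $\lambda_1$ satisfies (3.2).

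*Case 2: $\mu(U)<q\,\nu(D)$.* Now $\mu(E)<4q\,\nu(D)$, so
$$\mu(\cdot\mid E)\ \ge\ \frac3{4q}\cdot\frac{\nu(\cdot\cap E)}{3\nu(D)}.$$
By Fact 3.3, with probability at least $1-2\epsilon$ we have $\nu(E\cap\Delta(G,A))\le3\epsilon\nu(D)$.

Put $E'=\Delta(G,B)$. Then $\Delta(G,A)=E\triangle E'$ and $E\setminus E'=E\cap\Delta(G,A)$. Since $\nu(E')\le(1+\epsilon)\nu(E)$,
$$\nu(\Delta(G,A))=2\nu(E\setminus E')+\nu(E')-\nu(E)\le9\epsilon\,\nu(D).$$
As $\Delta(G,f)=D\triangle\Delta(G,A)$, we get $w\ge0.9\,\nu(D)$ and $\lambda_2(D)\ge1-10\epsilon$. Since $\|\lambda_2\|=1/w$ and $q\le\Lambda$, the distribution $\lambda_2$ satisfies (3.2). If $\lambda_1$ is used instead, then (3.2) follows from (3.1) and the same lower bound on $w$. ∎

### 3.2 Safe states

A *state* is a finite sequence $s$ of points. Put $\mathcal C_\emptyset=\mathcal C$. Whenever $\mathcal C_s$ is nonempty, put $f_s=f_{\mathcal C_s}$ and $\mathcal C_{sx}=(\mathcal C_s)^x$.

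**Definition 3.5.** The *reference walk* of $A$ starts at the empty state. At $s$ it stops if $f_s=A$. Otherwise it moves to $sx$, with $x$ drawn from $\nu(\cdot\mid\Delta(A,f_s))$. Let $P_A(s)$ be the probability that it visits $s$, and set
$$Z_s=\sum_A\tau(A)P_A(s),\qquad\pi_s(A)=\tau(A)P_A(s)/Z_s\quad\text{when }Z_s>0 .$$

The walk keeps $A$ in $\mathcal C_s$ and lowers the dimension at each move, so it stops within $d$ moves. The distributions $\pi_s$ do not involve $\mu$, and the learner knows them. The next definition depends on $\mu$ and $q$, and is used only in the analysis.

**Definition 3.6.** Suppose $P_A(s)>0$ and $f_s\ne A$. A concept $B$ is a *helper* for $A$ at $s$ if
$$\mu(\Delta(B,f_s))\le\mu(\Delta(A,f_s))$$
and, when $|s|\le d-2$, also $\nu(\Delta(B,f_s))\le2\nu(\Delta(A,f_s))$. The state $s$ is *bad* for $A$ if the helpers have $\pi_s$-mass less than

- $1/q$, when $|s|=d-1$;
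- $L/q$, when $|s|\le d-2$.

By downward induction on length, call a state with $P_A(s)>0$ *safe* for $A$ if either $f_s=A$, or $s$ is not bad and the reference walk moves from $s$ to an unsafe state with probability at most $\eta$.

**Lemma 3.7.** *Let $\alpha(q)$ be the $\tau$-mass of the targets for which the empty state is unsafe. If $d=1$, then $q\,\alpha(q)\le1$. If $d\ge2$, then*
$$q\,\alpha(q)\le\eta^{-(d-1)}+2L^2\eta^{-(d-2)}.$$

*Proof.* Let $\phi$ be a real function on a set $\mathcal S$ of concepts. The concepts $A\in\mathcal S$ with $\pi_s\{B\in\mathcal S:\phi(B)\le\phi(A)\}<\beta$ have total $\pi_s$-mass at most $\beta$. Indeed, any finite set of them lies in the sublevel set of its $\phi$-largest member.

Take $\phi(B)=\mu(\Delta(B,f_s))$. For $|s|=d-1$, this shows that $s$ is bad for a set of targets of $\pi_s$-mass at most $1/q$. For $|s|\le d-2$, divide the concepts $B\ne f_s$ into at most $L$ groups according to
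$$\left\lfloor\log_2\frac{\mu(\Delta(B,f_s))}{\nu(\Delta(B,f_s))}\right\rfloor .$$
Within a group, $\phi(B)\le\phi(A)$ implies that $B$ is a helper for $A$. So $s$ is bad for a set of targets of mass at most $L^2/q$.

Now draw $A$ from $\tau$ and run its reference walk. Let $\alpha_k$ and $\beta_k$ be the probabilities that it visits an unsafe state and a bad state of length $k$, respectively. Since $\sum_{|s|=k}Z_s\le1$, we have $\beta_{d-1}\le1/q$ and $\beta_k\le L^2/q$ for $k\le d-2$.

An unsafe state that is not bad leads to an unsafe state with probability greater than $\eta$. Hence $\alpha_k\le\beta_k+\alpha_{k+1}/\eta$. Since $\alpha_d=0$, we get $\alpha(q)=\alpha_0\le\sum_{k<d}\beta_k\eta^{-k}$. The lemma follows because $\eta\le1/2$. ∎

### 3.3 The algorithm

A *trial* with parameter $q$ starts at the empty state. At a state $s$, it ends if $Z_s=0$. Otherwise it queries $f_s$ if $f_s\in\mathcal C$, and then proceeds as follows. All hits are for $f_s$.

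- If $|s|\le d-2$, draw $r=\lceil q/(\epsilon L)\rceil$ candidates independently from $\pi_s$. Query each of them $\ell=\lceil32\ln(r/\epsilon)\rceil$ times, and keep those with at least $3\ell/8$ hits. End if none is kept. Otherwise let $B$ be a kept candidate minimizing $\nu(\Delta(B,f_s))$. Run the procedure of Lemma 3.4 on $f_s$ and $B$ to obtain $x$, and move to $sx$.
- If $|s|=d-1$, query up to $\lceil2q/\epsilon\rceil$ independent draws from $\pi_s$. At the first hit $x$, move to $sx$. End if there is no hit.
- If $|s|=d$, end.

**Lemma 3.8.** *If the empty state is safe for $A$, then a trial finds $A$ with probability at least $3/4$. If $d=1$ or $q\ge\sqrt\Lambda$, then a trial always makes $O(dtq)$ queries.*

*Proof.* Let $s$ be safe with $f_s\ne A$. We show that, with probability at least $1-15\epsilon$, the trial queries $A$ or moves to a safe state. The first claim then follows from $15d\epsilon\le1/4$. By Lemma 2.3, a helper other than $A$ produces a hit with probability at least $1/2$.

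Suppose $|s|=d-1$. Each draw is accepted or produces a hit with probability at least $1/(2q)$. All draws fail with probability at most $e^{-1/\epsilon}\le\epsilon$, and after a hit $x$ we have $f_{sx}=A$.

Suppose $|s|\le d-2$. Some candidate is a helper, except with probability $e^{-rL/q}\le\epsilon$. If some candidate is $A$, we are done. Otherwise, by Hoeffding's inequality, except with probability $re^{-\ell/32}\le\epsilon$, all helpers among the candidates are kept and all candidates with hit probability below $1/4$ are discarded. Then $B$ satisfies the hypotheses of Lemma 3.4. Apply that lemma to
$$W=\{x\in\Delta(A,f_s): sx\text{ is unsafe for }A\},$$
which is small enough because $s$ is safe. The total failure probability is at most $15\epsilon$.

For the cost, $r\ell=O\bigl((dq/L+1)(L+\log d)\bigr)$, which is $O(tq)$ when $q\ge\sqrt\Lambda$. Every other step makes $O(tq)$ queries, and at most $d+1$ states are visited. ∎

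*Proof of Theorem 3.2.* Put
$$q_j=\frac{14}{\epsilon}\,2^{j+1}\Lambda^{1-1/d},$$
and let $j^*\le L$ be the least $j\ge0$ with $q_j>\Lambda$. At each stage $j<j^*$, run one trial with parameter $q_j$.

Stage $j^*$ uses the truncation idea of Chase, Freitag and Reyzin (2023). Choose finite classes $\mathcal C^{(1)}\subseteq\mathcal C^{(2)}\subseteq\cdots$ exhausting $\mathcal C$, with $\tau(\mathcal C\setminus\mathcal C^{(i)})\le2^{-i}/\Lambda$. Run the algorithm of Theorem 2.4 on each in turn. Stop a run after $\lceil4((\Lambda+1)d+1)\rceil$ queries, or when $\mathcal V$ becomes empty.

Fix an admissible $\mu$, and let $F_j$ be the probability of reaching stage $j$. By Markov's inequality, a run on a class containing $A$ succeeds with probability at least $3/4$. The expected number of classes $\mathcal C^{(i)}$ that miss $A$ is at most $1/\Lambda$. So the last stage contributes $O(d\Lambda F_{j^*}+d)$ expected queries. With Lemma 3.8, this gives
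$$\mathbb ET=O(dt)\sum_{j=0}^{j^*}q_jF_j .$$
Lemma 3.8 also gives $F_{j+1}\le F_j/4+\alpha(q_j)$ for $j<j^*$. Multiplying by $q_{j+1}=2q_j$ and summing, we obtain
$$\sum_{j=0}^{j^*}q_jF_j\le2q_0+4\sum_{j<j^*}q_j\,\alpha(q_j).$$

For $d=1$, the right side is $O(L)$ by Lemma 3.7. For $d\ge2$, stage $j$ has $\eta^{-1}=2^{-(j+1)}\Lambda^{1/d}$, so Lemma 3.7 gives
$$\sum_{j<j^*}q_j\,\alpha(q_j)\le\Lambda^{1-1/d}+2^{3-d}L^3\Lambda^{1-2/d}=O(\Lambda^{1-1/d}).$$
The last step uses $L\le6d\Lambda^{1/(3d)}$. Finally, $q_0=O(d\Lambda^{1-1/d})$ and $t=O(d^2\log d)$, which proves the theorem. ∎

## 4 Unknown distributions and the size of the class

Suppose now that the learner knows nothing about $\mu$. By Theorem 3.1, no bound in terms of Littlestone dimension alone is possible. One might still hope for a bound polynomial in $\log|\mathcal C|$ and $\log|X|$. The next example rules this out.

Throughout this section the target is uniform. Both lower bounds use weights that are powers of a small number $\delta$. On a finite domain, the law of any fixed number of answers converges as $\delta\to0$, so it suffices to analyze the limiting teacher.

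**Theorem 4.1.** *For every $k\ge3$ there is a class of Littlestone dimension at most $2$, with $N=2^{5k^2}$ concepts and at most $N^{1+1/k}$ points, on which every learner has $\mathbb ET=\Omega(2^k/k)$ for some $\mu$.*

*Proof.* Let $n=2^k$ and $K=5k$. For $v\in\mathbb Z_n^K$ and $I\subseteq[K]$, the *line* through $v$ in direction $I$ is $\{v+a\mathbf 1_I:a\in\mathbb Z_n\}$. It is a single vector when $I=\emptyset$. Let $X$ be the set of lines, so that $|X|\le 2^KN$, and let $A_v$ be the set of lines through $v$. Two distinct vectors lie on at most one common line, since its direction must be the support of their difference. So the Littlestone dimension is at most $2$.

Choose independent fair bits $g_j(a)$ for $j\in[K]$ and $a\in\mathbb Z_n$, and put $S(v)=\{j:g_j(v_j)=1\}$. Give the line through $v$ in direction $I$ weight $\delta^{|I|}$ if $S(v)\subseteq I$, and weight $\delta^{K+1}$ otherwise. This depends only on the line.

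The unique heaviest member of $A_v$ is the line $y(v)$ in direction $S(v)$. If $y(u)\ne y(v)$, the limiting teacher with target $A_v$ answers $A_u$ with whichever of $y(u)$ and $y(v)$ has the smaller direction set. Ties are broken by a fair coin.

For uniform $v$, the probability that some $u\ne v$ has $y(u)=y(v)$ is at most
$$n\,\mathbb E\,2^{-|S(v)|}=n(3/4)^K\le1/n.$$
Also $\Pr(S(v)=\emptyset)\le1/n$.

Condition on $y(v)=y$, with direction $I\ne\emptyset$. Then $v$ is uniform on $y$. Resample the bits $g_j(v_j)$ for $j\in I$. The resulting table $g'$ is independent of $v$. Simulate the teacher by comparing $y$ with the line $y(u)$ computed from $g'$.

Outside the two exceptional events, the simulation agrees with the limiting teacher until a query has $u_j=v_j$ for some $j\in I$. Success requires such a query. The simulated queries are independent of $v$, so each has this property with probability at most $K/n$. Hence $\Pr(T\le m)\le(Km+2)/n$. Taking $m=\lfloor n/(4K)\rfloor$ finishes the proof. ∎

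Without a restriction on the dimension, the optimal order is $\sqrt N$.

**Theorem 4.2.** *For every class of $N$ concepts, some learner has $\mathbb ET\le2\sqrt N$ for all $\mu$. There are classes of $N$ concepts on which every learner has $\mathbb ET=\Omega(\sqrt N)$ for some $\mu$.*

*Proof.* Query $m=\lfloor\sqrt N\rfloor$ independent uniform concepts $A_1,\dots,A_m$, and then query every concept consistent with the answers. Let $A_0$ be the target. For each unordered pair with $A_i\ne A_j$, draw $x_{ij}$ from $\mu(\cdot\mid\Delta(A_i,A_j))$, using the actual answers for pairs containing $0$.

Let $\mathcal V_i$ be empty if $A_i=A_j$ for some $j\ne i$. Otherwise let it consist of the concepts that agree with $A_i$ on every $x_{ij}$. The sets $\mathcal V_0,\dots,\mathcal V_m$ are pairwise disjoint and identically distributed. Hence
$$\mathbb ET\le m+\mathbb E|\mathcal V_0|\le m+\frac N{m+1}\le2\sqrt N .$$

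For the lower bound, let $N\ge4$ and $n=\lfloor\sqrt N\rfloor$. Let $X$ consist of the subsets of $[N]$ of size $1$ or $n$, and put $A_v=\{y\in X:v\in y\}$. Choose a uniform set $\Gamma\subseteq[N]$ of size $\lceil N/2\rceil$. For $u\in\Gamma$, let $y(u)=\{u\}$ and give it weight $1$. For $u\notin\Gamma$, let $y(u)$ consist of $u$ and an independent uniform $(n-1)$-subset of $\Gamma$, and give it weight $\delta$. All other points have weight $\delta^2$.

Condition on the target index $v$ lying outside $\Gamma$, which has probability at least $1/3$. The limiting teacher answers $A_u\ne A_v$ with $y(u)$ if $u\in\Gamma$, and otherwise with a fair choice between $y(u)$ and $y(v)$. It can only help the learner to receive $y(v)$ at the start and $y(u)$ after each query $A_u$.

Call an element of $y(v)$ *touched* once it lies in $y(u)$ for an unsuccessful query $A_u$. Each query touches at most $\max\{1,(n-1)^2/|\Gamma|\}\le2$ new elements in expectation. So within $m$ queries, more than $n/2$ elements are touched with probability at most $4m/n$.

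The element $v$ is never touched. Exchanging two untouched elements preserves both the law of the construction and the learner's view. Thus, until the learner succeeds, $v$ is uniform among the untouched elements. It follows that $\Pr(T\le m)\le4m/n+2m/n$. Taking $m=\lfloor n/12\rfloor$ finishes the proof. ∎

We have not determined the optimal polynomial in $d$ in Theorems 3.1 and 3.2. We also do not know whether the bound $2^{\Omega(\sqrt{\log N})}$ of Theorem 4.1 can be raised to a power of $N$ in bounded Littlestone dimension.
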